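# A Simpler Analysis of Robust Routing Using Electrical Flows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sinop, Fawcett, Gollapudi and Kollias generate $\ell$ alternative routes by decomposing an electrical flow. Their main theorem bounds the query time by $O(n^{1+\gamma}k^{-\gamma}+\ell n)$ on a bounded-degree graph divided into $k$ balanced components, each cutting $O((n/k)^\gamma)$ edges, where $0<\gamma\le 1/2$. We give a simpler proof in their cost model, in which a Laplacian system is treated as solved exactly in time $O(m\log^c n)$. We compute the same flow by textbook block elimination and discard their dense interpolation matrix, because solving again inside every component is asymptotically no slower than multiplying by it.

The query bound holds for every $k$ if the optional preconditioning step stores the pseudo-inverse of the reduced Laplacian, at extra preprocessing cost. It holds together with the original preprocessing bounds, and with only $O(n)$ stored numbers, whenever $(n/k)^{1-\gamma}=\Omega(\log^c n)$. The original proof also needs a condition of this kind, although it does not state one.

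## KEYWORDS

alternative routes, Laplacian systems, Schur complements, substructuring

## 1 INTRODUCTION

A navigation system copes better with road closures when it has several different routes at hand. Sinop, Fawcett, Gollapudi and Kollias [11] obtain such routes by regarding roads as resistors, sending a unit current from the source to the destination, and repeatedly extracting the path of largest bottleneck. To answer queries quickly, they partition the network in advance into $k$ components of about $r=n/k$ nodes, each cutting $O(r^\gamma)$ edges.

Their main result [11, Theorem 3] is that $\ell$ routes can then be generated in time
$$O(n^{1+\gamma}k^{-\gamma}+\ell n)=O(nr^\gamma+\ell n).$$
A companion result [11, Theorem 2] bounds the preprocessing by time $O(nr^\gamma\log^c r)$ and space $O(nr^\gamma)$.

The proof solves a reduced system on the boundary nodes and turns the resulting potentials into flows. It then turns those flows into demands on a second family of graphs, and routes the demands through a precomputed matrix $X$ with dense blocks. We show that everything after the reduced system can be replaced by one back substitution.

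### 1.1 Our Contributions

We work under the assumptions of [11]: bounded degree, a partitioning as above with a constant $0<\gamma\le1/2$, and a Laplacian solver that is treated as exact and takes time $O(m\log^c n)$. The proof rests on two observations.

- Every solution of the reduced system extends to a solution of the whole system. Hence potentials never need to be converted to flows and back.
- Computing the extension from scratch costs $O(n\log^c r)$, and $\log^c r=O(r^\gamma)$. Hence $X$ does not need to be built, stored or analyzed.

We keep the path generation procedure of [11] and give it the same flow. We obtain the original preprocessing bounds while storing only $O(n)$ numbers (Theorem 2), and we obtain the original query bound (Theorem 3).

One qualification is needed. The query bound holds for every $k$ when the optional preconditioner allowed in [11] is the pseudo-inverse of the reduced Laplacian. That step is not covered by the preprocessing bounds. Without it, the query bound holds provided
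$$\log^c n=O\big(r^{1-\gamma}+\ell\, r^{1-2\gamma}\big). \tag{$*$}$$
This is exactly the condition under which the costs listed in the proof in [11] add up to the bound claimed there. We do not prove the preprocessing and query bounds simultaneously when $(*)$ fails. Section 4.2 explains the obstacle.

### 1.2 Related Work

We discuss the origin of the elimination method first, and then other ways to compute the flow.

*1.2.1 Substructuring.* Eliminating interior unknowns, solving on the interface and substituting back is a classical method, going back at least to Przemieniecki [10]. Barrett et al. [1] give a textbook account, including the fact that the Schur complement costs one local solve per boundary node. The closest work on graphs is that of Miller and Peng [9]. They form Schur complements of the pieces of an $r$-division with a fast solver, and they recover flows piece by piece. Goranci, Henzinger and Peng [3] use such a reduction for dynamic queries.

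None of the linear algebra below is new. Our contribution is to show that this classical scheme, with no stored interior operator, already gives the bounds of [11], and to identify the range in which it does so.

*1.2.2 Electrical Flows.* The solver of Jambulapati and Sidford [4] takes expected time $O(m(\log\log n)^{O(1)}\log(1/\epsilon))$ for accuracy $\epsilon$. At fixed accuracy, one call to it meets the bound $O(nr^\gamma)$ once $r$ exceeds a suitable power of $\log\log n$. That shortcut places the work inside one particular solver, whereas the analysis in [11] and ours apply to any exponent $c$. Lee, Peng and Spielman [6] obtain approximate solves in time $O(m\log(1/\epsilon))$ after polynomial preprocessing, and Koutis and Miller [5] obtain linear work on planar graphs. We use none of these results.

More recently, Liao et al. [7] and Yang et al. [12] have applied tree decompositions and Lanczos iteration, respectively, to the routing method of [11]. The use of recursive separators in elimination is due to earlier work on nested dissection [8]. Here only a single partitioning is assumed.

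## 2 PRELIMINARIES

Throughout, $G=(V,E)$ is a connected undirected graph with $n$ nodes, maximum degree $O(1)$ and positive edge weights $w$. In particular, $|E|=O(n)$. The degree bound is also used in [11, Appendix A.2].

*Notation.* We write $x_A$ and $M_{A,B}$ for restrictions of vectors and matrices, $M^\dagger$ for the pseudo-inverse, and $\chi_u$ for the indicator vector of a node $u$. Arithmetic operations have unit cost. In running times, $\log x$ stands for $\log_2(2x)$, so that it is at least $1$ for $x\ge1$.

*Laplacian Matrix.* The Laplacian $L$ of $G$ is defined by
$$(L\varphi)_u=\sum_{v:\,uv\in E}\frac{\varphi_u-\varphi_v}{w_{uv}}.$$
A matrix is the Laplacian of a weighted graph exactly when it is symmetric, has zero row sums and has no positive entry off the diagonal. The graph is connected exactly when the kernel consists of the constant vectors. In that case $L\varphi=d$ is solvable whenever the entries of $d$ sum to zero.

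### 2.1 Electrical Flows

Given distinct nodes $s$ and $t$, take any solution of $L\varphi=\chi_s-\chi_t$. The electrical flow from $s$ to $t$ is
$$f_{u\to v}=\frac{\varphi_u-\varphi_v}{w_{uv}}.$$
Two solutions differ by a constant, so they give the same flow.

### 2.2 Schur Complements

We need two standard facts. Both are proved in Appendix A.1.

**Lemma 1.** *Let $J$ be a nonempty proper subset of $V$. Then $L_{J,J}$ is invertible, and its inverse is entrywise non-negative. A linear system in $L_{J,J}$ reduces in time $O(|J|)$ to one Laplacian system on a connected graph with $O(|J|)$ nodes and edges.*

**Theorem 1.** *Let $V$ be the disjoint union of $B\neq\emptyset$ and $I$. Then*
$$\widehat L:=L_{B,B}-L_{B,I}L_{I,I}^{-1}L_{I,B}$$
*is the Laplacian of a connected graph on $B$. Moreover, $L\varphi=d$ holds if and only if*
$$\widehat L\varphi_B=d_B-L_{B,I}L_{I,I}^{-1}d_I \tag{1}$$
*and*
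$$\varphi_I=L_{I,I}^{-1}(d_I-L_{I,B}\varphi_B). \tag{2}$$

The case $d_I=0$ gives [11, Theorem 1].

## 3 ALGORITHM FOR ROBUST ROUTING

Preprocessing computes $\widehat L$. A query solves (1), evaluates (2), and extracts paths from the resulting flow.

### 3.1 Partitioning the Graph

Fix a constant $0<\gamma\le1/2$. We are given a partitioning $\mathcal P$ of $V$ into $k$ components. With $r=n/k$, we assume that:

- every component has $O(r)$ nodes;
- every component cuts $O(r^\gamma)$ edges.

Both properties follow from those in [11, Section 3.1]. Positivity of $\gamma$ is implicit there, in the choice $k=n/\ell^{1/\gamma}$.

For a component $C$, let $\partial C$ be the set of its nodes that have a neighbor outside $C$, and let $\operatorname{int}(C)=C\setminus\partial C$. Thus $|\partial C|=O(r^\gamma)$. From now on, $B$ is the union of the boundaries and $I$ is the union of the interiors.

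If $k=1$, we skip preprocessing and solve the whole system at query time, which costs $O(n\log^c r)$. We therefore assume $k\ge2$, so that $B\ne\emptyset$.

### 3.2 Algorithm

All neighbors of a node in $\operatorname{int}(C)$ lie in $C$. Consequently, $L_{I,I}$ is block diagonal with one block per component, and the block of $C$ interacts only with $\partial C$. Components with empty interior require no elimination and are skipped.

**Algorithm 1: PREPROCESS-GRAPH$(G,\mathcal P)$**

1. Set $\widehat L\leftarrow L_{B,B}$.
2. For each component $C$, with $J=\operatorname{int}(C)$, and for each $u\in\partial C$:
   - solve $L_{J,J}\,z=L_{J,u}$;
   - subtract $L_{\partial C,J}\,z$ from $\widehat L_{\partial C,u}$.
3. (Optional.) Store $\widehat L^\dagger$ as an exact preconditioner.

**Algorithm 2: FIND-ELECTRICAL-FLOW$(s,t)$**

1. Set $d\leftarrow\chi_s-\chi_t$ and $\widehat d\leftarrow d_B-L_{B,I}L_{I,I}^{-1}d_I$.
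2. Let $\varphi_B$ be any solution of $\widehat L\varphi_B=\widehat d$.
3. Set $\varphi_I\leftarrow L_{I,I}^{-1}(d_I-L_{I,B}\varphi_B)$.
4. Return $f_{u\to v}=(\varphi_u-\varphi_v)/w_{uv}$ for all edges $uv$.

**Algorithm 3: GENERATE-ALTERNATES$(s,t,\ell)$, as in [11]**

1. Compute $f$ with Algorithm 2.
2. Repeat $2\ell$ times, stopping if no path remains: record an $s$–$t$ path whose smallest flow value is largest, and remove it from $f$.
3. Return the $\ell$ cheapest recorded paths, or all of them if there are fewer.

### 3.3 Choice of Laplacian System Solver

We adopt the model of [11, Section 3.3]. For some constant $c>0$, a solvable Laplacian system on a connected graph with $N$ nodes and $M$ edges is solved in time $O(M\log^c N)$. As in that analysis, the answer is treated as exact, and numerical precision is not tracked.

By Lemma 1, a solve in the interior of one component takes time $O(r\log^c r)$. Applying $L_{I,I}^{-1}$ to a vector takes at most $k$ such solves, for a total of
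$$O(n\log^c r). \tag{3}$$

### 3.4 Preprocessing

The following theorem implies the bounds of [11, Theorem 2]. Its proof is in Appendix A.2.

**Theorem 2.** *Under the assumptions of Sections 2, 3.1 and 3.3, Algorithm 1 without its optional step computes $\widehat L$ in time $O(nr^\gamma\log^c r)$. The output has $O(nr^{2\gamma-1})=O(n)$ nonzero entries. The working space is $O(n+r\log^c r)$, which is $O(nr^\gamma)$.*

The optional step takes a further $O(|B|^3)$ time and $O(|B|^2)$ space by Gaussian elimination.

### 3.5 Alternate Generation

We first bound the cost of computing the flow.

**Lemma 2.** *Under the same assumptions, Algorithm 2 returns the electrical flow in time $O(n\log^c r+nr^{2\gamma-1}\log^c n)$. If $\widehat L^\dagger$ is stored, the time is $O(n\log^c r)$.*

*Proof.* The system $L\varphi=d$ has a solution, so by Theorem 1 the system in step 2 has one. Steps 2 and 3 enforce (1) and (2). Hence $L\varphi=d$, and step 4 returns the electrical flow.

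Steps 1, 3 and 4 apply $L_{I,I}^{-1}$ twice and do $O(n)$ other work. By (3), they take time $O(n\log^c r)$. By Theorems 1 and 2, step 2 is a Laplacian system on a connected graph with $O(nr^{2\gamma-1})$ edges. The solver therefore takes time $O(nr^{2\gamma-1}\log^c n)$.

Suppose instead that $\widehat L^\dagger$ is stored. The vector $\widehat d$ is supported on the boundaries of the components containing $s$ and $t$. Thus $\widehat L^\dagger\widehat d$ is a combination of $O(r^\gamma)$ columns of length $|B|=O(kr^\gamma)$, and computing it takes time $O(kr^{2\gamma})=O(n)$. ∎

We can now state the main theorem.

**Theorem 3.** *Under the assumptions of Sections 2, 3.1 and 3.3, GENERATE-ALTERNATES runs in time*

- *(a) $O(n\log^c r+\ell n)$, if the optional preprocessing step is performed;*
- *(b) $O(n\log^c r+\ell n+nr^{2\gamma-1}\log^c n)$, if it is not.*

*In particular, the time is $O(n^{1+\gamma}k^{-\gamma}+\ell n)$ for every $k$ in case (a), and whenever $(*)$ holds in case (b).*

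Two choices of $r$ are of interest. The first recovers the bounds of [11, Corollary 1], with the necessary condition on the solver term made explicit.

**Corollary 1.** *Make the same assumptions and omit the optional step.*

1. *If $r=\Theta(\ell^{1/\gamma})$ and $\log^c n=O(\ell^{1/\gamma-1})$, then preprocessing takes time $O(n\ell\log^c\ell)$ and space $O(n\ell)$, and a query takes time $O(n\ell)$.*
2. *If $\gamma<1/2$ and $r=\Theta(\log^{c/(1-2\gamma)}n)$, then preprocessing takes time $n\log^{O(1)}n$ and space $O(n)$, and a query takes time $O(n(\log\log n)^c+n\ell)$.*

Both parts follow by substituting $r$ into Theorems 2 and 3(b). The bound $O(n\ell)$ matches the cost of writing down $\ell$ paths with $\Theta(n)$ edges each.

*Proof of Theorem 3.* Given Lemma 2, it remains to extract the paths in time $O(\ell n)$. We use the dynamic program indicated in [11].

Direct every edge with nonzero flow along that flow, and ignore the other edges. The potential strictly decreases along each arc, so the resulting digraph is acyclic. Compute a topological order in time $O(n)$.

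In each round, set $b(s)=\infty$ and process the other nodes in this order, setting
$$b(v)=\max_{\text{arcs }u\to v}\ \min\{b(u),f_{u\to v}\},$$
where an empty maximum is $0$. By induction, $b(v)$ is the largest bottleneck of an $s$–$v$ path, or $0$ if there is no such path. If $b(t)>0$, following maximizing arcs back from $t$ gives the required path. A round takes time $O(n)$, including the computation of the path's cost.

Removing the path may mean subtracting its bottleneck or deleting all its arcs. In either case at least one arc disappears and none is created. So the order remains valid, and $O(n)$ paths are recorded at most. The $2\ell$ rounds take time $O(\ell n)$, as do $\ell$ scans of the recorded costs to select the cheapest paths. This proves (a) and (b).

Finally, $n\log^c r=O(nr^\gamma)=O(n^{1+\gamma}k^{-\gamma})$. Multiplying $(*)$ by $nr^{2\gamma-1}$ gives $nr^{2\gamma-1}\log^c n=O(nr^\gamma+\ell n)$. ∎

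## 4 COMPARISON WITH THE ORIGINAL ANALYSIS

We describe which parts of the original proof have been removed, and then why $(*)$ appears. The comparison is asymptotic, and we report no experiments. In practice a stored matrix may well be faster than repeated solver calls.

### 4.1 The Interpolation Matrix

Section 3.2 of [11] declines to use the reduced potentials as true potentials, because they are determined only up to a constant. Theorem 1 shows that this ambiguity is harmless. Adding a constant to $\varphi_B$ adds the same constant to $\varphi_I$ in (2), and the flow does not change.

As a result, we do not need the conversion of boundary flows into demands, the auxiliary graphs $\mathcal H$, or their Schur complements and pseudo-inverses. The matrix $X$ and the lemma bounding its size are also unnecessary.

The time bound also carries over to the original subroutine. Apart from the same reduced system, that subroutine performs $O(n)$ bookkeeping, $O(1)$ local solves, and one multiplication by $X$. The matrix $X$ has $k$ blocks of size $O(r)\times O(r^\gamma)$. So Theorem 3 holds for it with $nr^\gamma$ in place of $n\log^c r$, and this multiplication is the only source of the term $nr^\gamma$.

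### 4.2 Small Components

The proof of [11, Lemma 3] lists the cost $O(nr^{2\gamma-1}\log^c n)$ of the reduced system and then treats it as dominated by $nr^\gamma$. This fails for small $r$.

For example, take $k=n$ and $\ell=1$. The partitioning into single nodes satisfies the hypotheses on every bounded-degree graph, and it gives $\widehat L=L$. Without a preconditioner, both versions of the algorithm then call the solver on the whole graph. If that call takes time $\Theta(n\log^c n)$, the claimed bound $O(n)$ is false.

More generally, suppose some implementation met both the preprocessing bound and the query bound at $k=n$, $\ell=1$. It would compute electrical flows on all bounded-degree graphs in linear total time. The solver assumption does not provide such an algorithm, and we know of none.

## 5 CONCLUSION

Under the assumptions of [11], one block elimination and the inequality $\log^c r=O(r^\gamma)$ give the query bound for electrical-flow routing. The bound holds for every $k$ with a stored pseudo-inverse. Under $(*)$, it holds with linear storage and the original preprocessing time. Whether the preprocessing and query bounds can be met together for all $k$ remains open here, and the case $k=n$ ties this question to computing electrical flows in linear time.

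## A APPENDIX

### A.1 Proofs from Section 2

*Proof of Lemma 1.* Contract $V\setminus J$ to a single node $g$, dropping loops and adding the conductances $1/w_e$ of parallel edges. The new graph is connected, has $O(|J|)$ nodes and edges, and can be built in time $O(|J|)$. Its Laplacian $L'$ satisfies $L'_{J,J}=L_{J,J}$.

Given $h\in\mathbb R^J$, extend it by $h_g=-\sum_{u\in J}h_u$. Solve $L'z=h$ and shift $z$ so that $z_g=0$. Then $L_{J,J}z_J=h_J$. This is the required reduction. It also shows that $L_{J,J}$ is onto, and hence invertible.

For non-negativity we use the maximum principle [2]. Suppose that $h_J\ge0$ but $\min z<0$. Any minimizer $u$ lies in $J$, so $(L'z)_u\ge0$. Every term in the sum defining $(L'z)_u$ is at most $0$, so all terms vanish and every neighbor of $u$ is also a minimizer. By connectivity $g$ is a minimizer, contradicting $z_g=0$. Hence $L_{J,J}^{-1}$ maps non-negative vectors to non-negative vectors. ∎

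*Proof of Theorem 1.* If $I$ is empty, there is nothing to prove. Otherwise, $L_{I,I}$ is invertible by Lemma 1. The rows of $L\varphi=d$ indexed by $I$ are equivalent to (2). Substituting (2) into the rows indexed by $B$ gives (1). This proves the equivalence.

Taking $d=0$ shows that $\ker\widehat L$ consists of the restrictions to $B$ of vectors in $\ker L$, that is, of the constant vectors. The matrix $\widehat L$ is symmetric. Since $L_{B,I}\le0$ and $L_{I,I}^{-1}\ge0$ entrywise, we have $L_{B,I}L_{I,I}^{-1}L_{I,B}\ge0$ entrywise. So $\widehat L$ has no positive off-diagonal entry, and it is the Laplacian of a connected graph. ∎

### A.2 Proofs from Section 3

*Proof of Theorem 2.* By the block structure in Section 3.2, the matrix $L_{B,I}L_{I,I}^{-1}L_{I,B}$ has one diagonal block $L_{\partial C,J}L_{J,J}^{-1}L_{J,\partial C}$ for each component $C$, where $J=\operatorname{int}(C)$. Algorithm 1 subtracts these blocks from $L_{B,B}$ column by column, so it computes $\widehat L$.

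There are $O(kr^\gamma)$ columns. Each needs one local solve and a sparse product costing $O(r)$. The total time is $O(kr^\gamma\cdot r\log^c r)=O(nr^\gamma\log^c r)$.

Every nonzero entry of $\widehat L$ either comes from a cut edge or lies in a block $\partial C\times\partial C$. There are thus $O(kr^\gamma+kr^{2\gamma})=O(nr^{2\gamma-1})$ such entries, which is $O(n)$ because $\gamma\le1/2$. Besides $G$ and $\widehat L$, we keep only the workspace of the current local solve. That workspace is bounded by the solve's running time, $O(r\log^c r)$. ∎
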